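# How Far Memory Can Reduce the Variance of a Stratified Statistic: A Lower Bound and an Algorithm That Meets It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-type stratified statistics reuse old samples to reduce the variance of a gradient estimate. This paper bounds how much any such statistic can gain. Suppose the gradient is an $r$-smooth function of $d$ input features, and a statistic reads $k$ random samples while keeping $s$ bits. If $r<d/2$, its worst-case mean squared error is at least of order $s^{-2r/d}/(k\log^2 s)$, even without noise. Fixed stratification is therefore optimal up to logarithms. If $r>d/2$, an algorithm that sweeps its memory across the strata beats the rate $1/k$ polynomially with $O(\log k)$ bits. This algorithm is optimal up to logarithms unless the noise is extremely small.

## 1 Introduction

Deep models are trained with sampled gradients, and much work goes into making these estimates less noisy. The remedies fall roughly into two groups. The first averages over time, as momentum does. The second uses the structure of the population, by stratifying it or by storing a table of past gradients [3].

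Chen's statistic $\bar G_{mst}$ [1] combines the two. It keeps one register per class and updates it by $G_j\leftarrow p_jG_j+q_jg$. When class means agree between iterations, [1] argues that the variance left in memory decays geometrically. The sequel [2] asserts geometric decay of the whole variance. That stronger assertion fails for nonrandom coefficients: on a fixed population of variance $V$, an unbiased weighted mean of $k$ independent samples has variance at least $V/k$.

This leaves open whether memory can be used in a better way. A statistic could refine its strata, learn control variates, or reweight samples nonlinearly. With unlimited memory such methods do beat $1/k$. For a noiseless $r$-smooth population in dimension $d$, the optimal error is $k^{-1-\beta}$, where

$$\beta=2r/d$$

[4,5]. The obstacle, if there is one, must be the size of the memory.

This paper determines the best design effect, meaning $k$ times the minimax mean squared error, that $s$ bits can attain at noise variance $\sigma^2$. Up to logarithmic factors it is

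$$
\sigma^2+s^{-\beta}\quad\text{if }\beta\le1,
\qquad\qquad
\sigma^2+\frac{\sigma^{2-2/\beta}}{s}\quad\text{if }\beta>1\text{ and }\sigma^2\ge (ks)^{-\beta/2}.
$$

The lower bound assumes neither linearity nor unbiasedness. In the remaining case, $\beta>1$ with smaller noise, we prove an upper bound but no matching lower bound.

## 2 $s$-bit statistics

Freeze the network, so that the equal-mean condition of [1] holds, and consider one coordinate of the gradient. The samples are independent pairs

$$X_t\sim\mathrm{Unif}[0,1]^d,\qquad Y_t=f(X_t)+e_t,\qquad t=1,\dots,k .$$

The errors $e_t$ are i.i.d. and independent of the features, with mean zero and variance at most $\sigma^2\le 1$. The target is $I(f)=\int f$.

The function $f$ lies in the Hölder ball $\mathcal H^r$. This means that its derivatives of order at most $\lceil r\rceil-1$ are bounded by 1, and those of top order are Hölder with exponent $r-\lceil r\rceil+1$ and constant 1.

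An **$s$-bit statistic** maintains a state with at most $2^s$ values,

$$M_t=\Gamma_t(M_{t-1},X_t,Y_t,\omega),$$

and outputs $\hat I=\hat I(M_k,\omega)$. The maps are arbitrary measurable functions. The random seed $\omega$ is independent of the data and costs no memory. Let $R(k,s,\sigma)$ be the infimum, over these statistics, of the worst-case value of $E(\hat I-I(f))^2$.

The model describes one class. If every iteration draws one sample from each class, as in [1], set the gradients of all classes but the $j$th to zero. Our lower bounds then apply with an extra factor $w_j^2$, where $w_j$ is the class weight.

Throughout, $K$ and $c$ are positive constants depending only on $r,d$, and may change from line to line. We assume that $k$ exceeds such a constant and that $\log_2k\le s\le k$.

### 2.1 What an $s$-bit state can predict

Call a random vector $V$ *$A$-subgaussian* if $Ee^{\langle u,V\rangle}\le e^{A^2|u|^2/2}$ for all $u$. By Hoeffding's lemma, this holds when its coordinates are martingale differences bounded by $A$.

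**Lemma 1.** *Let $V$ be $A$-subgaussian.*

1. *If a random variable $M$ takes at most $e^S$ values, then $E\,|E[V\mid M]|^2\le2A^2S$.*
2. *Let $(Q_u)$ be a family of at most $e^S$ fixed matrices with $0\preceq Q_u\preceq \mathrm{Id}$ and $\operatorname{tr}Q_u\le2S$. Then $E\max_uV^\top Q_uV\le8A^2S$.*

*Proof.* Let $v=E[V\mid M=m]$ and $p_m=P(M=m)$. Jensen's inequality gives

$$e^{|v|^2/A^2}\le E[e^{\langle v,V\rangle/A^2}\mid M=m]\le p_m^{-1}e^{|v|^2/(2A^2)}.$$

Hence $|v|^2\le2A^2\log(1/p_m)$, and averaging over $m$ proves the first part.

For the second part, let $\gamma$ be an independent standard Gaussian vector. Then

$$Ee^{V^\top Q_uV/(4A^2)}=Ee^{\langle Q_u^{1/2}\gamma,V\rangle/(\sqrt2A)}\le Ee^{\gamma^\top Q_u\gamma/4}=\det(\mathrm{Id}-Q_u/2)^{-1/2}\le e^{S}.$$

Sum over $u$ and apply Jensen's inequality. ∎

We also use two standard identities.

*Integration by parts.* Let $v$ be a vector of independent Laplace variables, each with density $\frac12e^{-|u|}$. If $F$ is bounded, and uniformly Lipschitz along lines in direction $w$, then

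$$E[F(v)\,\langle w,\operatorname{sgn}v\rangle]=E[\partial_wF(v)].\tag{1}$$

*Poisson covariance identity* [6]. Let $\eta$ be a Poisson process of marked points $z$ with time coordinate $t\in[0,T]$. Its intensity $dz$ is Lebesgue measure in time multiplied by a probability law on the marks. Write $D_zF=F(\eta+\delta_z)-F(\eta)$. For square-integrable $F$ and $H$,

$$\operatorname{Cov}(F,H)=E\int E[D_zF\mid\eta_{<t}]\;E[D_zH\mid\eta_{<t}]\,dz.\tag{2}$$

### 2.2 A population with nested strata

Identify the cube with the torus and use the maximum distance. Level $\ell\ge3$ divides it into $C_\ell=2^{d\ell}$ cells of side $2^{-\ell}$. Let $i_\ell(x)$ index the cell containing $x$.

Fix $\varphi:\mathbb R^d\to[0,1]$ equal to 1 on $[0,1)^d$ and to 0 outside $(-\frac12,\frac32)^d$. Let $\varphi_{\ell,i}$ be the periodic version of $\varphi(2^\ell x-i)$. Given amplitudes $\tau_{\ell_0}\ge\dots\ge\tau_{L+1}>0$, put

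$$f=\tau_{\ell_0}\theta_*+\sum_{\ell=\ell_0}^L\tau_\ell\sum_i\theta_{\ell,i}\varphi_{\ell,i},\qquad Y_t=f(X_t)+\tau_{L+1}\xi_t.\tag{3}$$

All the variables $\theta$ and $\xi$ are independent Laplace variables.

It is convenient to let the samples arrive at Poisson times. Fix the seed $\omega$ and put $T=2k$. Let $\eta$ be a Poisson process of points $z=(t,x,\xi)$, independent of $\theta$, with intensity $dt\,dx\,\frac12e^{-|\xi|}d\xi$ on $0\le t\le T$. The statistic reads the pairs $(x,y(z))$ in time order, where $y(z)=f(x)+\tau_{L+1}\xi$.

We add a counter to the state and freeze the state after $k$ samples. If fewer than $k$ arrive, which has probability at most $2/k$, the output is 0. The enlarged state is updated by a single deterministic map and takes at most $e^S$ values, where $S=3s$.

Fix $a>0$, and let $\psi$ be the error $\hat I-I(f)$ clipped to $[-a,a]$. It is a function of $\theta$ and the final state. Define

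$$\chi_\ell(z)=\frac{\operatorname{sgn}\theta_{\ell,i_\ell(x)}}{\tau_\ell}\ \ (\ell\le L),\qquad \chi_{L+1}(z)=\frac{\operatorname{sgn}\xi}{\tau_{L+1}},\qquad \Delta(g)=\sum_{z\in\eta}g(z)-\int g\,dz .$$

The classical information bound correlates the error with the score $\Delta(\chi_{L+1})$. That score is large when the noise is small, so the bound is weak. We will replace it, one level at a time, by the much smaller $\Delta(\chi_{\ell_0})$. A single sample cannot tell a shift at one level from a shift at the next. Doing so requires comparing nearby samples, and a small memory permits few comparisons.

### 2.3 Discussion on the error of $s$-bit statistics

Two lemmas bound the cost of one replacement. Fix $\ell\in\{\ell_0,\dots,L\}$ and put

$$g=\chi_{\ell+1}-\chi_\ell,\qquad A=2/\tau_{\ell+1}\ge|g|,\qquad \rho=2^{1-\ell}.$$

Split $[0,T]$ into $B=\lceil T/C_\ell\rceil$ equal blocks.

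Let $\eta'$ be an independent copy of $\eta$, which the statistic never sees, and let $\zeta=\eta+\eta'$. Set $\epsilon_z=1$ on $\eta$ and $\epsilon_z=-1$ on $\eta'$. Given $(\theta,\zeta)$, these signs are independent and uniform.

Call $z\in\zeta$ *isolated* if no other point of $\zeta$ in its time block has a location within distance $\rho$ of its own. Define

$$Z=\sum_{z\text{ isolated}}\epsilon_z\,g(z).$$

**Lemma 2.** *If $C_\ell\le T$, then $|E[\psi Z]|\le KaA\sqrt{ks/C_\ell}$. If $C_\ell>T$, then $|E[\psi Z]|\le K\sqrt k/C_\ell$.*

*Proof.* Condition on the times and locations of $\zeta$. For an isolated point $z$, define a direction $w_z$ in the space of Laplace variables as follows.

- It lowers $\theta_{\ell,i_\ell(x)}$ at speed $1/\tau_\ell$.
- It raises $\theta_{\ell+1,i_{\ell+1}(x)}$ at speed $1/\tau_{\ell+1}$. When $\ell=L$, it raises the mark $\xi$ of $z$ instead.

Then $g(z)=\langle w_z,\operatorname{sgn}v\rangle$ in the notation of (1).

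Moving along $w_z$ leaves $y(z)$ unchanged, because the two changes cancel. For every other point $z'$ of the same block it also leaves $y(z')$ and $g(z')$ unchanged, because the bumps involved vanish beyond distance $\rho$ from $x$.

Let $\mathcal D_b$ list the times, locations and values $y$ of all points of $\zeta$ in block $b$. Let $V_b$ be the vector of the values $g(z)$ at the isolated points of that block. By (1), each coordinate of $V_b$ has mean zero given $\mathcal D_b$ and the other coordinates. Thus $V_b$ is $A$-subgaussian given $\mathcal D_b$.

*Case $C_\ell\le T$.* Let $U_b$ be the state after block $b$, and let $\epsilon^b$ be the signs in that block. Then $U_b=F_b(U_{b-1},\epsilon^b)$, where the map $F_b$ is determined by $\mathcal D_b$.

Write $Z=\sum_bZ_b$ according to blocks, and put

$$\bar Z_b=E[Z_b\mid\theta,\zeta,U_0,\dots,U_B].$$

Under this conditioning, $\epsilon^b$ is uniform on the solutions of $F_b(U_{b-1},\epsilon^b)=U_b$. Hence $\bar Z_b=E[Z_b\mid\theta,\zeta,U_{b-1},U_b]$, and the $\bar Z_b$ are martingale differences. Since $\psi$ is a function of $(\theta,U_B)$,

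$$|E[\psi Z]|\le a\Big(\sum_bE\bar Z_b^2\Big)^{1/2}.$$

For a state $u$, let $m_u$ be the conditional mean of the signs of the isolated points given $F_b(u,\epsilon^b)$. Put $Q_u=E_{\epsilon^b}[m_um_u^\top]$. These matrices are determined by $\mathcal D_b$. Jensen's inequality gives $Q_u\preceq\mathrm{Id}$, and Lemma 1(1) gives $\operatorname{tr}Q_u\le2S$.

Given $(\theta,\zeta)$, the signs $\epsilon^b$ are independent of $U_{b-1}$. Applying Lemma 1(2) conditionally on $\mathcal D_b$ therefore gives

$$E\bar Z_b^2=E[V_b^\top Q_{U_{b-1}}V_b]\le E\max_uV_b^\top Q_uV_b\le8A^2S.$$

The maximum over $u$ covers whatever the statistic has learned about $f$ in earlier blocks. Since $B\le2T/C_\ell$, the first claim follows.

*Case $C_\ell>T$.* There is only one block, so moving along $w_z$ does not change $\hat I$. It lowers $I(f)$ at a speed $\lambda\le2^d/C_\ell$ that is the same for every $z$. Condition on the signs as well and apply (1):

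$$|E[\psi Z]|=\lambda\,\Big|E\Big[1_{\{|\hat I-I(f)|<a\}}\sum_{z\text{ isolated}}\epsilon_z\Big]\Big|\le\lambda\sqrt{2T}.\qquad∎$$

The next lemma passes from isolated points to all points. A point added to $\zeta$ is isolated with probability

$$\kappa=\exp\{-2(T/B)(2\rho)^d\}\ge e^{-2\cdot4^d}.$$

**Lemma 3.** $\;|E[\psi\,(Z-\kappa\Delta(g))]|\le KaA\sqrt{ks/C_\ell}$.

*Proof.* Condition on $\theta$ throughout, and put $H=E[Z\mid\eta]-\kappa\Delta(g)$. Since $EH=0$, we must bound $\operatorname{Cov}(\psi,H)$.

Adding a point $z=(t,x,\xi)$ to $\eta$ gives

$$D_zH=E\Big[g(z)\big(1_{\{z\text{ is isolated}\}}-\kappa\big)-\sum_{z'}\epsilon_{z'}g(z')\ \Big|\ \eta\Big].$$

The sum runs over the previously isolated points in the block of $z$ that lie within distance $\rho$ of $x$. They are more than $\rho$ apart, so there are at most $2^d$ of them. It follows that:

- $|D_zH|\le(2^d+1)A$;
- $E[D_zH]=0$, by the definition of $\kappa$ and the symmetry of the signs;
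- $D_zH$ depends only on the points of $\eta$ within distance $2\rho$ of $x$.

Let $M_{t-}$ be the state just before time $t$. Fix $t$ and $\xi$, and let $x$ range over a translate of the grid with spacing $4\rho$. The resulting $C_\ell/8^d$ variables $D_zH$ are independent. Apply Lemma 1(1) to them and average over translates:

$$\int E\big(E[D_{(t,x,\xi)}H\mid M_{t-}]\big)^2dx\le KA^2S/C_\ell.\tag{4}$$

The past affects $\psi$ only through the state. So $h_z=E[D_z\psi\mid\eta_{<t}]$ is a function of $z$ and $M_{t-}$, and (2) becomes

$$\operatorname{Cov}(\psi,H)=E\int h_z\,E[D_zH\mid M_{t-}]\,dz .$$

Identity (2) also gives $E\int h_z^2\,dz=\operatorname{Var}\psi\le a^2$. By Cauchy–Schwarz and (4), the covariance is at most $KaA\sqrt{ST/C_\ell}$ in absolute value. ∎

**Theorem 1.** *In model (3), put*

$$\Lambda=\frac1{\tau_{\ell_0}}+\sum_{\ell=\ell_0}^L\frac1{\tau_{\ell+1}}\sqrt{\frac{s}{C_\ell}}.$$

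*Every $s$-bit statistic satisfies, for all $a>0$,*

$$P(|\hat I-I(f)|<a)\le Ka\Lambda\sqrt k+K/\sqrt k.$$

*In particular, its error is at least $c/(\Lambda\sqrt k)$ with probability at least $0.9$.*

*Proof.* Raise every mark $\xi$ at speed $1/\tau_{L+1}$ and lower $\theta_*$ at speed $1/\tau_{\ell_0}$. The data do not change, while $I(f)$ falls at unit speed. By (1),

$$P(|\hat I-I(f)|<a)=E\big[\psi\,\big(\Delta(\chi_{L+1})-\operatorname{sgn}\theta_*/\tau_{\ell_0}\big)\big].$$

Now telescope:

$$\Delta(\chi_{L+1})=\Delta(\chi_{\ell_0})+\sum_{\ell=\ell_0}^L\Delta(\chi_{\ell+1}-\chi_\ell).$$

Since $E\Delta(\chi_{\ell_0})^2=T/\tau_{\ell_0}^2$, this term and the $\theta_*$ term together contribute at most $a(\sqrt T+1)/\tau_{\ell_0}$. Lemmas 2 and 3 bound the remaining terms. The extra contributions from levels with $C_\ell>T$ form a geometric series with sum at most $K/\sqrt k$.

Returning from Poisson arrivals to exactly $k$ samples costs at most $2/k$. Finally, average over the seed. ∎

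### 2.4 Design effect of $s$-bit statistics

One level already shows what it costs to remove the variance between classes when the classes arrive at random.

**Corollary 1.** *Let each sample consist of a uniformly random label $j\in\{1,\dots,C\}$ and a value with mean $E_j$. Here $C\ge8$ is a power of two. Suppose $C^{-1}\sum_jE_j^2\le\tau^2$ and the variance within classes is at most $\sigma^2$, where $0<\sigma\le\tau$. Every $s$-bit estimator of $C^{-1}\sum_jE_j$ has worst-case mean squared error at least*

$$\frac ck\min\Big\{\tau^2,\ \frac{C}{s}\,\sigma^2\Big\}.$$

*Proof.* In (3), take $d=1$, $\varphi=1_{[0,1)}$, a single level with $C$ cells, and amplitudes $\tau/10$ and $\sigma/10$. By Markov's inequality, the constraint on the means holds with probability at least $0.96$. Apply Theorem 1 with $\Lambda=10(\tau^{-1}+\sigma^{-1}\sqrt{s/C})$. ∎

Thus, when $\tau\gg\sigma$, reaching the stratified error $O(\sigma^2/k)$ requires $\Omega(C)$ bits. Using many levels gives the main result.

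**Theorem 2.**

1. *If $\beta<1$, then $R(k,s,\sigma)\ge\dfrac ck\Big(\sigma^2+\dfrac{s^{-\beta}}{\log^2s}\Big)$.*
2. *If $\beta=1$, then $R(k,s,\sigma)\ge\dfrac ck\Big(\sigma^2+\dfrac{1}{s\log^6k}\Big)$.*
3. *If $\beta>1$ and $\sigma^2\ge k^{-\beta}$, then $R(k,s,\sigma)\ge\dfrac ck\Big(\sigma^2+\dfrac{\sigma^{2-2/\beta}}{s\log^4k}\Big)$.*

*Proof.* The bound $c\sigma^2/k$ is the usual two-point bound for $f\equiv\pm\sigma/\sqrt k$ with Gaussian noise. It remains to prove the terms involving $s$.

Take $\varphi$ smooth, and let $\ell_0\ge3$ be least with $C_{\ell_0}\ge s$. The level-$\ell$ part of $f$ has Hölder norm at most $K2^{\ell r}\tau_\ell\max_i|\theta_{\ell,i}|$, and $E\max_i|\theta_{\ell,i}|\le K\ell$. Therefore, if

$$\sum_{\ell=\ell_0}^{L+1}\ell\,2^{\ell r}\tau_\ell\le c\tag{5}$$

for a small enough $c$, then $f\in\mathcal H^r$ with probability at least $0.9$. The same holds for the function with one further level,

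$$f^+=f+\tau_{L+1}\sum_i\theta_{L+1,i}\varphi_{L+1,i}.$$

*Parts 1 and 2.* Let $L$ be least with $C_L\ge k^3$. If $\beta<1$, fix $r'\in(r,d/2)$ and take

$$\tau_\ell=c\,\ell_0^{-1}2^{-\ell_0r}\,2^{-(\ell-\ell_0)r'}.$$

Then (5) holds and $\Lambda\le K/\tau_{\ell_0}\le Ks^{\beta/2}\log s$.

If $\beta=1$, take $\tau_\ell=c\,2^{-\ell r}/L^2$. Then (5) holds and $\Lambda\le KL/\tau_{\ell_0}\le K\sqrt s\log^3k$.

We now remove the noise. Run the given statistic on exact values of $f^+$. Compare this with the experiment in which the level-$(L+1)$ coefficients are drawn afresh for each sample.

The second experiment is model (3), with $\xi_t$ the coefficient of the cell containing $X_t$, plus the contributions of the neighbouring bumps. Those contributions can be generated from the seed, so Theorem 1 applies to it.

The two experiments give the same law to $(f,\text{data})$ unless two locations share a level-$(L+1)$ bump. That event has probability at most $Kk^2/C_L\le K/k$. Moreover,

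$$E(I(f^+)-I(f))^2\le K\tau_{\ell_0}^2/k^3,$$

which is negligible compared with $1/(k\Lambda^2)$.

Hence, with probability at least $1/2$, we have both $f^+\in\mathcal H^r$ and $|\hat I-I(f^+)|\ge c/(\Lambda\sqrt k)$. This gives $R(k,s,\sigma)\ge R(k,s,0)\ge c/(k\Lambda^2)$.

*Part 3.* If $\sigma^2>s^{-\beta}$, the term $\sigma^2$ dominates. Otherwise, let $L\ge\ell_0$ be least with $C_L\ge\sigma^{-2/\beta}$, and take $\tau_\ell=c\,2^{-\ell r}/L^2$.

Then (5) holds, $L\le K\log k$, and the noise variance $2\tau_{L+1}^2$ is at most $\sigma^2$. The sum in $\Lambda$ grows geometrically, so

$$\Lambda^2\le KL^4s\,C_L^{\beta-1}\le KL^4s\,\sigma^{-2+2/\beta}.$$

Theorem 1 again gives $R\ge c/(k\Lambda^2)$. ∎

## 3 A sweeping algorithm based on stratification

The algorithm works in $\nu$ phases. In each phase it devotes its whole memory to one group of strata and ignores samples outside that group. This allows $\nu$ times as many strata, but uses only about a $1/\nu$ fraction of the samples. The choice $\nu=1$ is fixed stratification.

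Polynomials of degree less than $r$ on the unit cube satisfy $\|\nabla P\|_\infty\le K\|P\|_\infty$. So there is a constant $J$ with the following property. If a cube is divided into $J^d$ equal subcubes and one point $x_j$ is chosen in each, then on that cube

$$\|P\|_\infty\le2\max_j|P(x_j)|.\tag{6}$$

Below, $K_1$ is a sufficiently large constant.

**Algorithm 1 (sweeping stratified statistic).**

1. Put $\mu=\lfloor s/(K_1\log k)\rfloor$ and $n=\lfloor k/(2\nu)\rfloor$. Let $m$ be the largest $d$th power not exceeding $\nu\mu$.
2. Divide $[0,1]^d$ into $m$ equal cubic strata. Group them into regions $\Omega_1,\dots,\Omega_\nu$ of at most $\mu$ strata each. Set $\hat I=0$.
3. For $b=1,\dots,\nu$:
   - Read $n$ samples. For each stratum of $\Omega_b$, store the first sample that falls in each of its $J^d$ subcubes.
   - On each such stratum, let $P$ be the least-squares polynomial of degree less than $r$ for the stored samples. If some subcube is empty, let $P=0$ there.
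   - Add $\int_{\Omega_b}P$ to $\hat I$.
   - Read $n$ more samples. For each one with $X_t\in\Omega_b$, add $(Y_t-P(X_t))/n$ to $\hat I$.
   - Erase the stored samples.
4. Output $\hat I$.

**Theorem 3.** *If $K_1\log k\le s\le k$, then for every integer $1\le\nu\le\sqrt{k/s}$,*

$$R(k,s,\sigma)\le\frac{K\nu}{k}\Big(\sigma^2+\Big(\frac{\log k}{\nu s}\Big)^{\beta}\Big).$$

*Proof.* First ignore rounding. On each stratum, the Taylor polynomial $P_0$ of $f$ satisfies $|f-P_0|^2\le Km^{-\beta}$. Least squares is an orthogonal projection. So when no subcube is empty, (6) gives

$$\|P-P_0\|_\infty^2\le4\sum_j(y_j-P_0(x_j))^2 .$$

We have $n/m\ge k/(4\nu^2\mu)\ge(K_1/4)\log k$ and $m\le k$. A given stratum therefore has an empty subcube with probability at most $Kk^{-\beta}\le Km^{-\beta}$. It follows that

$$E(f(x)-P(x))^2\le K(\sigma^2+m^{-\beta})\quad\text{for all }x.$$

Given the stored samples, phase $b$ contributes an unbiased estimate of $\int_{\Omega_b}f$, with variance at most $n^{-1}\int_{\Omega_b}(\sigma^2+(f-P)^2)$. The phases are independent. The total error is thus at most $K(\sigma^2+m^{-\beta})/n$, which is the stated bound.

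For finite precision, put $\delta=k^{-2-\beta}$ and clip each $Y_t$ to $[-1/\delta,1/\delta]$. Clipping does not increase $|Y_t-f(X_t)|$, and it adds total bias at most $2\delta$.

Store values and locations to precision $\delta$, keeping each location in its subcube. This changes each $y_j-P_0(x_j)$ by at most $K\delta$. Round the accumulator to precision $\delta$ after each addition, which changes the output by at most $2k\delta$. All these errors are absorbed in the bound.

The polynomials can be recomputed from the stored samples. The state therefore consists of $O(\mu)$ numbers of $O(\log k)$ bits, which fit in $s$ bits when $K_1$ is large. ∎

## 4 Results on typical populations

For $\beta\le1$, the choice $\nu=1$ matches Theorem 2 up to logarithms at every noise level. For $\beta>1$ and $\sigma^2\ge(ks)^{-\beta/2}$, so does $\nu=\max\{1,\lfloor\sigma^{-2/\beta}/s\rfloor\}$. For smaller noise we take $\nu=\lfloor\sqrt{k/s}\rfloor$. The table omits logarithmic factors.

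| Population | Noise | Best error with $s$ bits | Status |
|---|---|---|---|
| $r\le d/2$ | any | $(\sigma^2+s^{-\beta})/k$ | tight |
| Lipschitz, $d\ge2$ | none | $s^{-2/d}/k$ | tight |
| $r>d/2$ | $\sigma^2\ge(ks)^{-\beta/2}$ | $(\sigma^2+\sigma^{2-2/\beta}/s)/k$ | tight |
| Lipschitz, $d=1$ | $\sigma^2\ge1/(ks)$ | $(\sigma^2+\sigma/s)/k$ | tight |
| $r>d/2$ | $\sigma^2<(ks)^{-\beta/2}$ | at most $(ks)^{-(1+\beta)/2}$ | tightness open |

Without noise these bounds give an exact dichotomy. **A statistic with $k^{o(1)}$ bits can beat the rate $1/k$ by a power of $k$ if and only if $r>d/2$.** When $r\le d/2$, reaching the unrestricted rate $k^{-1-\beta}$ requires $k^{1-o(1)}$ bits, nearly as many as storing the sample.

The lower bounds also apply to optimization. For $J(W)=\frac12E(W-Y)^2$, the excess cost of $W$ is $\frac12(W-I(f))^2$. They therefore constrain every one-pass optimizer whose entire state, including its iterate, has $s$ bits. They do not apply to methods that choose their own sample locations.

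## 5 Related work

At finite precision, the recursion $G_j\leftarrow p_jG_j+q_jg$ of [1,2] is an $s$-bit statistic with $s$ proportional to the number of classes. This holds whether its coefficients are prescribed or computed from a few running moments. Theorem 2 bounds every such rule, and every nonlinear replacement of the same size. Coefficients supplied by an oracle that knows the true means are outside the model.

SAG [3] stores one gradient per example. Bietti and Mairal [7] use a similar table to remove the variance between examples while noise from data augmentation remains. Treating each example as a class, Corollary 1 shows that under independent sampling this gain needs memory linear in the number of examples.

The rate $k^{-1-\beta}$ for randomized integration is due to Bakhvalov [4]. Learned control variates improve on $1/k$ using independent samples [5,8]. Each phase of Algorithm 1 is this classical construction. These works do not restrict memory, and we know of no earlier lower bound on the memory that their faster rates require.

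The closest memory lower bounds are in the random-query model of Raz and Zhan [9], where random coordinates of an $n$-bit string arrive in a stream. For Majority and XOR, they prove that time multiplied by space is nearly quadratic in $n$ for zero-error computation. Dinur [10] extends this to bounded error, and [11,12] treat further problems. Processing one group at a time is the natural upper bound there as well. In that model the mean is known exactly after about $n^2/s$ samples, up to logarithms. The present bounds persist beyond that point, when a statistic has had time to learn every stratum but cannot retain them all. Other work on estimation with limited memory includes [13] and the survey [14].

Several ingredients of the proof are known. Its first identity is the one behind the van Trees inequality [15]. Lemma 1(1) is the standard estimate used to bound Fisher information under communication constraints [16], and Lemma 1(2) uses the Gaussian linearization of [17]. The unseen copy $\eta'$ is the ghost sample of empirical process theory. The estimate for one block is related to the communication bound for estimating correlations in [18]. The new step is to combine these tools so that the score moves across nested strata, with a different block length at each level.
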